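\documentclass[onecolumn,conference,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}

\begin{document}

\title{A Counting Proof of the Universal Approximation Property of
Stochastic Computing-based and Binary Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic computing-based neural networks (SCNNs) and binary neural networks (BNNs) replace multipliers by single gates. Wang et al.\ showed that both are universal approximators with probability 1. Their proof takes a real-valued network from Cybenko's theorem, converts it into an SCNN, and converts the SCNN into a BNN.

We give a short proof that uses neither Cybenko's theorem nor these conversions. It rests on one count: for $t\ge0$, exactly $\lfloor Le^{-t}\rfloor$ of the thresholds $\log(L/1),\dots,\log(L/L)$ are at least $t$. This count specifies the hidden layer of both networks. The only other ingredients are two moment estimates for bit-streams, each proved in a few lines. The activation needs no derivative, and for BNNs it needs no regularity at all.
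\end{abstract}

\section{Introduction}

On embedded hardware, much of the cost of a neural network lies in storing and multiplying real numbers. BNNs \cite{bc} reduce this cost by restricting the weights to two values. SCNNs reduce it by encoding each number as a random bit-stream. In both, a neuron essentially multiplies bits and counts the results.

Can such neurons still approximate every continuous function? Wang et al.\ \cite{wang} answered that they can, with one hidden layer and with probability 1. Their argument invokes Cybenko's theorem \cite{cybenko} and then shows that the noise of the streams vanishes in the limit. The cited theorem carries the difficulty. Indeed, an SCNN converges to an ordinary network, so the SCNN theorem implies Cybenko's theorem in return.

In this paper we prove the property for both kinds of network from first principles. We approximate the target by a sum of exponentials and assign $L$ neurons to each exponential, so that the fraction of them that fire is its value rounded down. In an SCNN, at most one neuron of each group is eventually undecided, which costs $O(1/L)$. In a BNN, every neuron is eventually decided.

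Section 4 contains the whole proof and quotes no approximation theorem or law of large numbers. Section 5, which that proof does not use, discusses cost and the encoding of BNN inputs.

\section{Background and Related Work}

\subsection{Stochastic Computing and SCNNs}

A \emph{unipolar stream} for $u\in[0,1]$ is a sequence of independent $\{0,1\}$-valued bits of mean $u$. A \emph{bipolar stream} for $a\in[-1,1]$ is a sequence of independent $\{\pm1\}$-valued bits of mean $a$. Independent bipolar streams are multiplied bit by bit with an XNOR gate, and are added with a counter or a multiplexer. Numbers outside $[-1,1]$ are pre-scaled.

\subsection{Binary Neural Networks}

Courbariaux et al.\ \cite{bc} binarize a weight $a\in[-1,1]$ by drawing a sign of mean $a$, and we use the same rule. Yayla et al.\ \cite{yayla} represent every function on $\{\pm1\}^m$ with one binarized hidden layer, using about $2^m$ sign neurons with non-binary thresholds. In the model of \cite{wang}, which we follow, the bias is a single bit.

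\subsection{Universal Approximation Property}

Cybenko's proof \cite{cybenko} uses the Hahn--Banach theorem, the Riesz representation theorem and uniqueness of Fourier transforms. The elementary proof of Monico \cite{monico} and the constructive proof of Sung \cite{sung} need three and two hidden layers respectively, so they do not apply here.

The closest earlier work is the classical route through functions of one variable. Hornik et al.\ \cite{hsw} combine the Stone--Weierstrass theorem with staircases of steep sigmoids, including staircases with steps of equal height. Chen et al.\ \cite{ccl} treat bounded sigmoids constructively. Sums of exponentials of linear forms appear in \cite{ds}, and the notes \cite{telgarsky} use them for a short proof of Cybenko's theorem. We borrow the exponentials and the staircase from this literature. Our Lemma 1 is Cantelli's fourth-moment argument. Our Lemma 2 is Bernstein's argument \cite{bernstein}, whose polynomials are familiar in stochastic computing \cite{qr}.

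The shortest proof we can assemble from these works has five stages: Stone--Weierstrass, a univariate approximation theorem for sigmoids, the strong law, propagation of the noise through the resulting network, and a transfer to BNNs. The last stage also needs a rescaling that \cite{wang} leaves implicit (see Section 4.2). Our contribution is to apply one exact identity directly to the noisy neurons. It replaces the univariate theorem, absorbs the noise in the same estimate, and removes the transfer.

\section{Neural Networks of Interest and SCNNs}

Let $I_n=[0,1]^n$. Let $H(t)=1$ for $t\ge0$ and $H(t)=0$ for $t<0$.

\begin{definition}
A function $\sigma:\mathbb R\to\mathbb R$ is sigmoidal if $\sigma(t)-H(t)\to0$ as $|t|\to\infty$.
\end{definition}

An input $\bm x\in I_n$ is presented as $n$ bipolar streams $(X_{j,s})_{s\le M}$ of means $x_j$. A neuron with parameters $\bm a\in[-1,1]^n$ and $b\in[-1,1]$ has weight streams $(W_{j,s})_{s\le M}$ of means $a_j$ and a bias stream $(W_{0,s})_{s\le M}$ of mean $b$. All these bits are independent. The neuron forms the count
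\begin{equation}\label{eq:S}
S_M(\bm a,b)=\sum_{s=1}^M\Big(W_{0,s}+\sum_{j=1}^nW_{j,s}X_{j,s}\Big),
\qquad \E S_M(\bm a,b)=M(\bm a\T\bm x+b),
\end{equation}
which is a sum of $(n+1)M$ independent signs. Different neurons share the input streams.

\begin{definition}
The SCNN with weights $\bm w_i\in\mathbb R^n$, biases $b_i\in\mathbb R$ and output weights $\alpha_i\in\mathbb R$ computes
\[
G_{\mathrm{SC},M}=\sum_{i=1}^N\alpha_i\,\sigma(y_i),
\qquad y_i=\frac{\Lambda}{M}\,S_M(\bm w_i/\Lambda,\;b_i/\Lambda).
\]
The pre-scaling factor $\Lambda>0$ is any bound on the absolute values of the hidden weights and biases. No parameter depends on $M$.
\end{definition}

As in \cite{wang}, the activation and the output layer are evaluated exactly.

\section{The Universal Approximation Property of SCNNs and BNNs}

For a positive integer $L$, put $\theta_l=\log(L/l)$ for $l=1,\dots,L$. Since $\theta_l\ge t$ exactly when $l\le Le^{-t}$,
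\begin{equation}\label{eq:count}
\sum_{l=1}^L H(\theta_l-t)=\lfloor Le^{-t}\rfloor\qquad(t\ge0).
\end{equation}
Both networks will evaluate the left side of this identity.

\subsection{Universal Approximation Property of SCNNs}

We need one lemma to bound the noise and one to supply the exponentials.

\begin{lemma}\label{lem:noise}
For each $M$, let $S_M$ be a sum of $r=O(M)$ independent signs. Then $S_M=\E S_M+o(M^{7/8})$ almost surely.
\end{lemma}

\begin{proof}
Expand $\E(S_M-\E S_M)^4$ in the centered signs. A term vanishes if some index occurs exactly once. At most $3r^2$ terms remain, each at most $16$. Hence the series $\sum_M\big((S_M-\E S_M)/M^{7/8}\big)^4$ has expectation $\sum_M O(M^{-3/2})<\infty$. It is therefore finite almost surely, and its terms tend to $0$.
\end{proof}

\begin{lemma}\label{lem:exp}
For $f\in C(I_n)$ and $\epsilon>0$, there are an integer $K\ge1$ and reals $c_{\bm k}$, $\bm k\in\{0,\dots,K\}^n$, such that
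\begin{equation}\label{eq:exp}
\Big|f(\bm x)-\sum_{\bm k}c_{\bm k}\,e^{-\bm k\T\bm x}\Big|\le\frac\epsilon2
\qquad\text{for all }\bm x\in I_n .
\end{equation}
\end{lemma}

\begin{proof}
For $\bm u\in I_n$ let $g(\bm u)=f(\bm x)$, where $x_j=-\log\max(u_j,1/e)$. As $g$ is bounded and uniformly continuous, there is $A>0$ with $|g(\bm v)-g(\bm u)|\le\epsilon/4+A\|\bm v-\bm u\|^2$ for all $\bm u,\bm v\in I_n$. Let $Y_1,\dots,Y_n$ be the averages of independent $K$-bit unipolar streams for $u_1,\dots,u_n$. Each has variance at most $1/(4K)$, so
\[
|\E g(\bm Y)-g(\bm u)|\le\frac\epsilon4+\frac{An}{4K}\le\frac\epsilon2
\qquad\text{if }K\ge An/\epsilon .
\]
The probability of each outcome of the streams is a polynomial of degree at most $K$ in each $u_j$, and hence so is $\E g(\bm Y)$. Substitute $u_j=e^{-x_j}$.
\end{proof}

In both theorems below we take $K$ and $c_{\bm k}$ from Lemma \ref{lem:exp} and put $C=\sum_{\bm k}|c_{\bm k}|$. The network has one hidden neuron for each pair $(\bm k,l)$, with output weight $c_{\bm k}/L$.

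\begin{theorem}[Universal approximation for SCNNs]\label{thm:sc}
Let $\sigma$ be continuous and sigmoidal, $f\in C(I_n)$ and $\epsilon>0$. There is an SCNN such that for every $\bm x\in I_n$, with probability 1,
\[
\lim_{M\to\infty}|G_{\mathrm{SC},M}-f(\bm x)|<\epsilon .
\]
If $\sigma$ is only bounded and sigmoidal, the same holds with $\limsup$.
\end{theorem}

\begin{proof}
In either case $B=1+\sup|\sigma|$ is finite. Choose $L>2(B+2)C/\epsilon$. Choose $T>0$ with $|\sigma-H|\le1/L$ outside $[-T,T]$, and then $\lambda>0$ so large that the numbers $\lambda\theta_l$ are more than $2T+2$ apart. Give neuron $(\bm k,l)$ the weight vector $-\lambda\bm k$ and the bias $\lambda\theta_l$.

Fix $\bm x$. By Lemma \ref{lem:noise}, almost surely each $y_{\bm k,l}$ converges to $t_{\bm k,l}=\lambda(\theta_l-\bm k\T\bm x)$. In particular, $G_{\mathrm{SC},M}$ converges if $\sigma$ is continuous. Let $M$ be so large that $|y_{\bm k,l}-t_{\bm k,l}|\le1$ for all neurons.

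For each $\bm k$, at most one $t_{\bm k,l}$ lies in $[-T-1,T+1]$. The error $|\sigma(y_{\bm k,l})-H(t_{\bm k,l})|$ is at most $B$ for that $l$ and at most $1/L$ for every other $l$. So \eqref{eq:count} gives
\[
\Big|\sum_{l=1}^L\sigma(y_{\bm k,l})-Le^{-\bm k\T\bm x}\Big|\le B+2 .
\]
Multiplying by $|c_{\bm k}|/L$, summing over $\bm k$ and using \eqref{eq:exp}, we get $|G_{\mathrm{SC},M}-f(\bm x)|\le\epsilon/2+(B+2)C/L<\epsilon$.
\end{proof}

This is Theorem 4.1 of \cite{wang}, without the bounded derivative that its proof assumes. We used the arithmetic of the neuron only through $y_i\to\bm w_i\T\bm x+b_i$. Lemma \ref{lem:noise} gives this equally if the streams are added by a multiplexer, or are averaged before being multiplied.

\subsection{Universal Approximation Property of BNNs}

\begin{definition}\label{def:bnn}
A BNN with $m$ inputs is a function
\[
G_{\mathrm B}(\bm x_{\mathrm B})=\sum_{i=1}^N\alpha_i\,
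\sigma(\bm w_{\mathrm B,i}\T\bm x_{\mathrm B}+b_{\mathrm B,i}),
\qquad \bm x_{\mathrm B},\bm w_{\mathrm B,i}\in\{\pm1\}^m,\quad
b_{\mathrm B,i}\in\{\pm1\},\quad\alpha_i\in\mathbb R .
\]
\end{definition}

Wang et al.\ identify a BNN with an SCNN by regrouping its bits into streams. This preserves the output if the binary neuron is understood to rescale its count, as an SCNN neuron does. Under that convention the BNN theorem is Theorem \ref{thm:sc} itself. We prove it for Definition \ref{def:bnn} as written, with no rescaling.

Let $\bm x_{\mathrm B}$ consist of the $n$ input streams followed by $M$ entries equal to $+1$, which carry the bias stream. Thus $m=(n+1)M$. Taking the bits $W_{j,s}$ in \eqref{eq:S} as weights makes $\sigma(S_M(\bm a,b)+1)$ a BNN neuron.

\begin{theorem}[Universal approximation for BNNs]\label{thm:b}
Let $\sigma$ be any sigmoidal function, $f\in C(I_n)$ and $\epsilon>0$. There are BNNs, one for each large $M$, with a common output layer and with binary weights drawn independently of the input, such that for every $\bm x\in I_n$, with probability 1,
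\begin{equation}\label{eq:b}
\lim_{m\to\infty}|G_{\mathrm B}(\bm x_{\mathrm B})-f(\bm x)|<\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
Choose $L>2C/\epsilon$ and put $R=\max(K,2\log L)$. Give neuron $(\bm k,l)$ the parameters $\bm a=-\bm k/R$ and $b=\theta_l/R+M^{-1/8}$, which are in range for $M\ge256$. By Lemma \ref{lem:noise}, almost surely
\[
S_M(\bm a,b)+1=\frac MR\,(\theta_l-\bm k\T\bm x)+M^{7/8}+o(M^{7/8}).
\]
This tends to $+\infty$ if $\theta_l\ge\bm k\T\bm x$ and to $-\infty$ otherwise, so the output of the neuron tends to $H(\theta_l-\bm k\T\bm x)$. By \eqref{eq:count},
\[
G_{\mathrm B}(\bm x_{\mathrm B})\longrightarrow
\sum_{\bm k}c_{\bm k}\,\frac{\lfloor Le^{-\bm k\T\bm x}\rfloor}{L},
\]
and by \eqref{eq:exp} this limit is within $\epsilon/2+C/L<\epsilon$ of $f(\bm x)$.
\end{proof}

This gives Theorem 4.3 of \cite{wang} and completes the proof of the universal approximation property.

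\section{Energy Complexity and Hardware Design Implications}

\subsection{Energy Complexity and Bit Length}

For bounded $\sigma$, the $L$ of Theorem \ref{thm:sc} also serves in Theorem \ref{thm:b}. The two networks then have the same $N=(K+1)^nL$ and the same output layer. Each forms $N$ counts of $(n+1)M$ signs, so at equal $M$ they perform the same number of bit products and additions. This agrees with the energy comparison in \cite{wang}.

The estimate in Theorem \ref{thm:sc} only requires each $y_i$ to be within $1$ of its mean, and $y_i$ has variance at most $(n+1)\Lambda^2/M$. By Chebyshev's inequality, $M\ge(n+1)N\Lambda^2/\delta$ therefore gives error below $\epsilon$ with probability at least $1-\delta$ at each input. This bound includes the pre-scaling factor and differs from the separate bit-length estimate in \cite{wang}, which we do not reprove.

\subsection{The Role of the Constant Inputs}

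The count $m=nM$ in \cite{wang} does not include the bias stream. One may therefore ask what a BNN can do with neither rescaling nor constant inputs. It remains universal, but only if its output layer may vary with $m$. The two proofs below use Lindeberg's central limit theorem: sums of independent random vectors, whose maximal size tends to $0$, converge in law to a Gaussian if their means and covariances converge. The first proof also borrows the averaging of binary weights from \cite{ebp} and differentiation in the weights from \cite{llps}.

\begin{proposition}
Let $\sigma$ be bounded and sigmoidal, and let $\bm x_{\mathrm B}$ consist of the $n$ input streams alone, so that $m=nM$. For every $f\in C(I_n)$ and $\epsilon>0$, there are BNNs with $2^m$ neurons that satisfy \eqref{eq:b} almost surely for every $\bm x\in I_n$.
\end{proposition}

\begin{proof}
For $\bm a\in\mathbb R^n$ and large $M$, let $\bm w\in\{\pm1\}^m$ have independent entries, of mean $a_j\sqrt m/M$ along stream $j$. The average $G_{\bm a}(\bm x_{\mathrm B})=\E_{\bm w}\,\sigma(\bm w\T\bm x_{\mathrm B}+1)$ is a BNN with one neuron for each value of $\bm w$, and so is any linear combination of such averages. By Lemma \ref{lem:noise}, almost surely the stream averages tend to $\bm x$. For such streams, $(\bm w\T\bm x_{\mathrm B}+1)/\sqrt m$ converges in law to $\mathcal N(\bm a\T\bm x,1)$. Hence $G_{\bm a}(\bm x_{\mathrm B})\to\Phi(\bm a\T\bm x)$, where $\Phi$ is the standard normal distribution function.

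It remains to see that $f$ lies in the closed span $V\subseteq C(I_n)$ of these limits. Taking $\bm a=\bm 0$ gives the constants. Difference quotients in $\bm a$ at $\bm 0$ show that $V$ contains $\Phi^{(d)}(0)$ times each monomial of degree $d$. Since $\Phi^{(d)}(0)\ne0$ for odd $d$, $V$ contains all odd polynomials. Now $f-f(\bm 0)$ extends to the odd continuous function $f(\bm y^+)-f(\bm y^-)$ on $[-1,1]^n$, where $y_j^\pm=\max(\pm y_j,0)$. The odd parts of its Weierstrass approximants converge to it uniformly, so $f\in V$.
\end{proof}

\begin{proposition}
Let $\sigma$ be sigmoidal, $n=1$, $f(x)=x$ and $\epsilon=1/5$, and let $\bm x_{\mathrm B}$ be the input stream alone. No sequence of BNNs with a common output layer, and with weights and biases drawn independently of the input, satisfies \eqref{eq:b} almost surely at both $x=1/4$ and $x=3/4$.
\end{proposition}

\begin{proof}
Suppose one does. By Fubini's theorem we may take its weights and biases to be deterministic. Pass to a subsequence along which $\bm w_{\mathrm B,i}\T\bm 1/\sqrt M\to\mu_i\in[-\infty,\infty]$ and $\bm w_{\mathrm B,i}\T\bm w_{\mathrm B,j}/M\to\Gamma_{ij}$. A neuron with infinite $\mu_i$ tends in probability to $0$ or $1$, with the same limit at both inputs.

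For the remaining neurons, the arguments of $\sigma$ divided by $x\sqrt M$ converge jointly in law to $\bm Z\sim\mathcal N(\bm\mu,(x^{-2}-1)\Gamma)$, with $\bm\mu$ and $\Gamma$ restricted to those neurons. As $\Gamma_{ii}=1$, each $Z_i$ is almost surely nonzero, so their outputs converge jointly in law to $(H(Z_i))_i$. The Gaussian laws at the two inputs have equal means and proportional covariances, hence the same null sets. So the two limit laws of $G_{\mathrm B}$ have the same finite support. Any point of it must be within $1/5$ of both $1/4$ and $3/4$, which is impossible.
\end{proof}

\section{Conclusion}

The universal approximation property of SCNNs and BNNs follows from the count \eqref{eq:count} and two moment estimates. The same thresholds serve both networks. An SCNN saturates all but at most one neuron in each group by means of a large fixed gain, while a BNN saturates all of them because its counts grow with the input length.

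\end{document}
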